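# Equipartition of Information Processing Capacity in One-Variable Systems Driven by White Noise

Claude

*Autonomous unpublished manuscript*

A dynamical system with fading memory has one unit of information processing capacity for each linearly independent observation of its state. We ask how much capacity of a given polynomial degree the state contains when all observation functions are allowed. We prove that a smooth, stationary, continuous-time system with one real variable, driven by a white-noise signal with non-vanishing gain, contains *exactly one unit in every degree*, whatever its non-linearity. Capacity of higher degree reaches further into the past, and its limiting memory curve is the curve along which initial conditions are forgotten. If noise is added at a constant signal to noise ratio, the sum over all degrees equals that ratio. For non-degenerate diffusions with any number of variables, the one-variable values are upper bounds under detailed balance. When detailed balance fails, we bound the excess, assuming bounded entropy production and a spectral gap. Equipartition also emerges in a discrete-time tanh neuron, in the limit of weak input near the edge of stability.

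A system driven by a signal can be used to compute functions of that signal's history. Dambre, Verstraeten, Schrauwen and Massar [1] measure this ability by regressing orthonormal polynomials of the past inputs on $N$ linearly independent observed quantities. With fading memory, the resulting capacities add up to $N$. They remark that the observed quantities may be arbitrary functions of the state. One variable observed in $N$ ways therefore has the same total capacity as a network of $N$ variables.

This raises a question that, to our knowledge, has not been considered. The sum rule of [1] fixes the observation functions and sums over all degrees. What is obtained by fixing the degree and summing over all observation functions? The answer depends on neither the readout nor the choice of coordinates. There is no evident reason for it to be finite, since one real number can encode an entire input history.

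Most previous results concern a fixed set of observations. Linear memory is then at most $N$ [2,3] and can vary widely with the non-linearity [4,5]. The capacities are squared polynomial chaos coefficients [6]. For state-affine systems, their sums over each degree can be computed from Lyapunov equations [7], and for linear updates they are bounded at each delay [8]. Noise limits their total [9,10]. The closest precedent is the sum rule of Ganguli, Huh and Sompolinsky [11]: every normal *linear* network has total Fisher memory one, in units of the input signal to noise ratio. That rule concerns degree one only.

Here we find a separate conservation law for every degree, valid for arbitrarily non-linear one-variable systems in continuous time. For a complete set of observation functions, the table of capacities indexed by observation and by degree is doubly stochastic. Its row sums are those of [1], and its column sums are the new law. We then study what remains of the law with more variables and in discrete time.

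## Results

**Dynamical systems.** We consider Itô equations on an open connected set $\Omega\subseteq\mathbb R^n$,

$$dx=b(x)\,dt+\sigma_0(x)\,dU+\sum_{i=1}^m\sigma_i(x)\,dW^i ,\tag{1}$$

where $U=W^0,W^1,\dots,W^m$ are independent standard Brownian motions. The signal is $dU$, the continuous-time analogue of an i.i.d. input. The other terms are noise, and $m=0$ is allowed.

Whenever we refer to eq. (1), we assume that:

- the coefficients are smooth;
- the matrix $a=\sum_{i=0}^m\sigma_i\sigma_i^{\mathsf T}$ is everywhere positive definite;
- solutions remain in $\Omega$ for all time;
- there is a stationary probability distribution $\mu$.

The distribution then has a smooth positive density, also written $\mu$. We observe the stationary solution at time $0$.

The fraction of the driving that is due to the signal is

$$\theta(x)=\sigma_0^{\mathsf T}a^{-1}\sigma_0\in[0,1],$$

with infimum $\theta_-$ and supremum $\theta_+$. The velocity of the stationary probability current is

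$$v=b-\frac{\nabla\cdot(a\mu)}{2\mu}.$$

The system obeys *detailed balance* if $v=0$. This is a condition on the driven system, with the signal counted among the fluctuating forces.

**Capacity available in a given degree.** The square-integrable functions of the past signal split into orthogonal spaces $\mathcal H_d$ of degree $d$, the Wiener chaoses [12]. To obtain $\mathcal H_d$, take the normalized increments of $U$ as i.i.d. inputs, form products of Hermite polynomials of total degree $d$, and let the sampling period tend to zero.

We allow a bias term in the readout, and may therefore take the observation functions $f_1,\dots,f_N$ to be centered and orthonormal in $L^2(\mu)$. With unlimited data, the capacity for a centered, normalized target $y$ is $\sum_i E[y f_i(x(0))]^2$. Summing over an orthonormal basis $\{y_l\}$ of $\mathcal H_d$ gives

$$C_d[f]=\sum_{i=1}^N\sum_l E\big[y_l\,f_i(x(0))\big]^2 .$$

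**Definition 1.** The *available capacity* in degree $d\ge1$ is

$$\bar C_d=\sup_{N,\,f}C_d[f]=\sum_l E\Big[E[y_l\mid x(0)]^2\Big].\tag{2}$$

We put $\bar C_0=1$.

By Parseval's identity, the supremum is approached along any complete sequence of observation functions.

**Equipartition.** The following is our main result. All proofs are in the supplementary information.

**Theorem 2.** *Consider eq. (1) with $n=1$. Then $\theta_-^d\le\bar C_d\le\theta_+^d$ for every $d$. In particular, in the absence of noise,*

$$\bar C_1=\bar C_2=\bar C_3=\dots=1 .\tag{3}$$

For a linear filter, eq. (3) is elementary. The state is Gaussian, and its $d$-th Hermite polynomial lies in $\mathcal H_d$.

Unless a change of variable turns the system into such a filter, every non-constant observation function spreads over infinitely many degrees (supplementary section S4). The theorem says that the fragments in each degree still add up to one. This includes multistable systems and systems with state-dependent gain.

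Two summary measures are used in [1]: the linear memory $L=C_1[f]/N$ and the non-linearity $NL=\sum_d d\,C_d[f]/N$.

**Corollary 3.** *Consider eq. (1) with $n=1$ and no noise. For any $N$ observation functions, $\sum_{d\ge1}C_d[f]=N$, and*

$$L\le\frac1N,\qquad NL\ge\frac{N+1}{2}.$$

*The second bound is attained if and only if the drift is affine in the coordinate $\xi=\int dx/\sigma_0$ and the observation functions span the centered polynomials in $\xi$ of degree at most $N$.*

Additional observations of one variable thus raise the total capacity only by filling ever higher degrees.

**Systems with many variables.** One might expect additional variables to provide additional units. Under detailed balance they do not.

**Theorem 4.** *Suppose that eq. (1) obeys detailed balance. Then, for every $n$ and every $d\ge0$,*

$$\bar C_{d+1}\le\theta_+\,\bar C_d .\tag{4}$$

*Suppose also that $\Omega=\mathbb R^n$ and that the $\sigma_i$ are constant, with $\sigma_0\neq0$. Then $\bar C_1=\theta$. If the drift of $\xi=\sigma_0^{\mathsf T}a^{-1}x$ is a function of $\xi$ alone, then $\bar C_d=\theta^d$ for all $d$. Otherwise $\bar C_d<\theta^d$ for all $d\ge2$.*

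An example is a gradient network $dx=-\nabla\Phi\,dt+dB$ in which the signal supplies a fraction $\theta$ of the variance of one component of the standard Brownian motion $B$. Coupling the driven variable to the others leaves the available linear memory unchanged and strictly reduces every higher degree.

Detailed balance cannot simply be dropped. A stable, controllable, noise-free linear system with $n$ variables has $\bar C_d=\binom{n+d-1}{d}$, by counting Hermite polynomials. A small isotropic noise restores non-degeneracy and changes each of these values little. The next result bounds the excess when the local rate of entropy production, $2v^{\mathsf T}a^{-1}v$, is bounded.

**Theorem 5.** *Consider eq. (1). Suppose that $\Sigma=\sup_x 2v^{\mathsf T}a^{-1}v$ is finite, and that for some relaxation time $t_r<\infty$,*

$$\operatorname{Var}_\mu f\le\frac{t_r}{2}\int\nabla f^{\mathsf T}a\,\nabla f\,d\mu\qquad\text{for all } f\in C_c^\infty(\Omega).\tag{5}$$

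*Then, for every $n$ and every $d\ge0$,*

$$\bar C_{d+1}\le\theta_+\big[1+(2\Sigma t_r)^{1/4}\big]^2\,\bar C_d .$$

Under these hypotheses, a linear memory $C_1[f]=M>1$, obtained with any observation functions, implies $\Sigma t_r\ge\frac12(\sqrt M-1)^4$.

**Discrete time.** Consider a stationary system $x(t)=T(x(t-1),u(t),w(t))$, with bounded i.i.d. scalar inputs $u$ and independent i.i.d. noise $w$. Let $P$ be its transition operator on $L^2(\mu)$, and let $\mathcal P_j$ be the orthonormal polynomials of the input distribution.

Put $\bar C[y]=E\big[E[y\mid x(0)]^2\big]$, and define $\bar C_d$ by summing over the products of these polynomials with total degree $d$, as in [1]. Any such product $y$ can be extended by a more recent factor:

$$y_{j,k}=\mathcal P_j(u(-k))\;y\big(u(-k-1),u(-k-2),\dots\big),\qquad j\ge1,\ k\ge0 .$$

**Theorem 6.** *If $P$ is normal, and in particular under detailed balance ($P=P^*$), then*

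$$\sum_{k\ge0}\bar C[y_{j,k}]\le\bar C[y]$$

*for all $y$ and $j$. Hence $\bar C_d\le2^{d-1}$ for $d\geq1$, and $\bar C_d\le1$ for two-valued inputs. The rectified integrator $x(t)=\max\{x(t-1)+u(t),0\}$, with $u=\pm1$ and $0<\Pr(u=1)<\frac12$, has $\bar C_d=1$ for every $d$.*

In discrete time, having only one variable is not enough. The state of $x(t)=x(t-1)/3+u(t)$ with $u=\pm1$ determines all past inputs, so that $\bar C_d=\infty$ for every $d\ge1$.

**Connections with other areas.** Our starting point is the chaos expansion of Veretennikov and Krylov [13] (see also [14]). The additional step is to sum over observation functions and then integrate over the delay of the most recent factor. Under detailed balance, this integral is the squared norm of a projection onto gradient fields. On an interval every field is a limit of gradients, so nothing is lost from one degree to the next.

Degree one has two precedents. One is the Fisher memory sum rule [11]. The other appears for a noise-free scalar system with unit gain, finite variance and discrete spectrum. The linear capacities of the eigenfunctions are then oscillator strengths, and $\bar C_1=1$ becomes the Thomas–Reiche–Kuhn sum rule [15].

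The operator products in the proof have the form of photon counting probabilities [16]. Theorem 8 below uses the inverse flow, a form of Siegmund duality [17]. Dual diffusions were applied to chaos spectra of a different kind by Warren and Watanabe [18].

**Application to a single neuron.** The law can be reached from the echo state network and the Legendre basis used in [1]. Take one neuron,

$$x(t)=\tanh\big(\rho\,x(t-1)+\iota\,u(t)\big),\qquad \rho=1+\kappa\iota ,\tag{6}$$

with i.i.d. uniform inputs of mean zero and variance one. The real parameter $\kappa$ places the neuron below, at or above the edge of stability. We compare it with

$$d\xi=(\kappa\xi-\xi^3/3)\,dt+dU .\tag{7}$$

**Proposition 7.** *Let $f_1,\dots,f_N$ be bounded continuous observation functions for eq. (7). Observe eq. (6), in any stationary regime, through $f_i(x/\sqrt\iota)$ and a bias term. As $\iota\to0$, its capacity in Legendre degree $d\geq1$ converges to the capacity $C_d[f]\le1$ of eq. (7). Along a complete sequence of such functions, this limit tends to $1$ as $N\to\infty$, for every $d$ and every $\kappa$.*

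**Memory vs. non-linearity.** Since every degree holds one unit, we can compare how far back these units reach. Let $\bar C_d(t)$ be eq. (2) restricted to functions of the signal during $[-t,0]$. Let $\varphi_t(x)$ be the state at time $0$ of the system started from $x$ at time $-t$. The random interval $\varphi_t(\Omega)$ consists of the states that remain possible when only this part of the signal is known.

**Theorem 8.** *Consider eq. (1) with $n=1$ and no noise. For every $t>0$,*

$$\bar C_1(t)>\bar C_2(t)>\cdots,\qquad\lim_{d\to\infty}\bar C_d(t)=1-E\,\mu\big(\varphi_t(\Omega)\big).\tag{8}$$

Higher degrees therefore always have the longer memory. The trade-off reported in [1] concerns the division of a fixed total $N$ among the degrees. With unrestricted observations of one variable, non-linearity of the dynamics does not reduce the total linear memory.

The limit in eq. (8) is a measure of fading memory. If $F$ is the distribution function of $\mu$, monotonicity of the flow gives

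$$E\,\mu(\varphi_t(\Omega))=\sup_{x,x'}E\,\big|F(\varphi_t(x))-F(\varphi_t(x'))\big| .$$

Thus $\bar C_d(t)\to1$ as $t\to\infty$ uniformly in the degree if and only if initial conditions are forgotten uniformly in this sense.

For $dx=-\lambda x\,dt+dU$, the flow is onto, and indeed $\bar C_d(t)=(1-e^{-2\lambda t})^d\to0$. For eq. (7), the flow maps the whole line into a bounded interval. Every window then retains an amount of capacity that is bounded away from zero over all degrees.

**Influence of noise.** Let $n=1$, and suppose that the signal to noise ratio $S=\sigma_0^2/\sum_{i\ge1}\sigma_i^2$ does not depend on the state. Then $\theta=S/(1+S)$, and Theorem 2 gives

$$\sum_{d\ge1}\bar C_d=\frac{\theta}{1-\theta}=S .\tag{9}$$

The total available capacity equals the signal to noise ratio, whatever the drift. In particular it shows no stochastic resonance, even in a bistable system. If $K\geq2$ inputs have equal strength, the total available for any one of them is $1/(K-1)$. By Theorem 4, no network of the form (1) that obeys detailed balance and has the same $\theta$ can exceed these values.

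## Discussion

The total capacity of [1] counts observations. The available capacities instead describe the dynamics behind them. For one real variable driven by white noise, the drift determines which functions of each degree are computed and how they are distributed over the observations. It has no influence on their total amount.

Because every measured capacity is, up to sampling error, a lower bound on the available one, the results also give a test. Within the class (1), more than one unit in a single degree shows that the system has more than one variable and violates detailed balance.

We have not estimated how many observation functions are needed to approach $\bar C_d$, and reading the state at several times falls outside our setting. Theorem 5 excludes unbounded currents, including those of irreversible linear systems. Whether a similar bound holds with the mean entropy production in place of its supremum remains open.

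## References

1. Dambre, J., Verstraeten, D., Schrauwen, B. & Massar, S. Information processing capacity of dynamical systems. *Sci. Rep.* **2**, 514 (2012).
2. Jaeger, H. Short term memory in echo state networks. *GMD Report* **152** (2002).
3. Gonon, L., Grigoryeva, L. & Ortega, J.-P. Memory and forecasting capacities of nonlinear recurrent networks. *Physica D* **414**, 132721 (2020).
4. Inubushi, M. & Yoshimura, K. Reservoir computing beyond memory-nonlinearity trade-off. *Sci. Rep.* **7**, 10199 (2017).
5. Ballarin, G., Grigoryeva, L. & Ortega, J.-P. Memory capacity of nonlinear recurrent networks: is it informative? arXiv:2502.04832 (2025).
6. Kubota, T., Takahashi, H. & Nakajima, K. Unifying framework for information processing in stochastically driven dynamical systems. *Phys. Rev. Res.* **3**, 043135 (2021).
7. Jeanfavre, M., Marković, D. & Haack, G. What can a reservoir compute? Revealing computational structure from quantum dynamics. arXiv:2612.16542 (2026).
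8. Nokkala, J., Centrone, F. & Arzani, F. A hidden bottleneck in classical and quantum linear reservoir computing. arXiv:2605.29071 (2026).
9. Hu, F. *et al.* Tackling sampling noise in physical systems for machine learning applications: fundamental limits and eigentasks. *Phys. Rev. X* **13**, 041020 (2023).
10. Polloreno, A. M. Restrictions on physical stochastic reservoir computers. arXiv:2307.14474 (2023).
11. Ganguli, S., Huh, D. & Sompolinsky, H. Memory traces in dynamical systems. *Proc. Natl. Acad. Sci. USA* **105**, 18970–18975 (2008).
12. Itô, K. Multiple Wiener integral. *J. Math. Soc. Japan* **3**, 157–169 (1951).
13. Veretennikov, A. Yu. & Krylov, N. V. On explicit formulas for solutions of stochastic equations. *Math. USSR Sb.* **29**, 239–256 (1976).
14. Le Jan, Y. & Raimond, O. Integration of Brownian vector fields. *Ann. Probab.* **30**, 826–873 (2002).
15. Bethe, H. A. & Salpeter, E. E. *Quantum Mechanics of One- and Two-Electron Atoms.* Springer (1957).
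16. Davies, E. B. *Quantum Theory of Open Systems.* Academic Press (1976).
17. Siegmund, D. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* **4**, 914–924 (1976).
18. Warren, J. & Watanabe, S. On spectra of noises associated with Harris flows. *Adv. Stud. Pure Math.* **41**, 351–373 (2004).
19. Ma, Z.-M. & Röckner, M. *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms.* Springer (1992).
20. Ethier, S. N. & Kurtz, T. G. *Markov Processes: Characterization and Convergence.* Wiley (1986).

## Supplementary information

### S1. Operators and chaos kernels

Norms and inner products refer to $L^2(\mu)$. Let $\sigma$ be the matrix with columns $\sigma_0,\dots,\sigma_m$. Let $A$ be the closure of $f\mapsto\sigma^{\mathsf T}\nabla f$ on $C_c^\infty(\Omega)$, with components $A_0,\dots,A_m$. Put $H=A^*A$ and $V=v\cdot\nabla$. The generator of eq. (1) is

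$$\mathcal L=-\tfrac12H+V .$$

For $n=1$, detailed balance is automatic. Indeed, let $f$ be a primitive of any $h\in C_c^\infty(\Omega)$. Then $f$ and $\mathcal Lf$ are bounded, and Itô's formula and stationarity give $0=\int\mathcal Lf\,d\mu=\int vh\,d\mu$. Hence $v=0$.

Every continuous-time result therefore has $\Sigma<\infty$, which we now assume. Stationarity gives $\nabla\cdot(\mu v)=0$. Thus $V$ is antisymmetric on $D(A)$, and $\|Vf\|^2\le\frac\Sigma2\|Af\|^2$.

We use the following standard facts on closed sectorial forms [19] and elliptic diffusions.

- The operator $\mathcal L$, with domain $D(H)$, generates an analytic contraction semigroup $P_\tau$.
- This is the transition semigroup of the diffusion killed on leaving $\Omega$, as one sees by exhausting $\Omega$ with smooth bounded domains. Here no killing occurs.
- For $\tau>0$, $P_\tau f$ is smooth in time and space and solves the backward equation.

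Analyticity and $\frac{d}{d\tau}\|P_\tau f\|^2=-\|AP_\tau f\|^2$ show that $AP_\tau$ is norm continuous for $\tau>0$, with norm $O(1+\tau^{-1/2})$, and that

$$\int_0^\infty\|AP_\tau f\|^2d\tau\le\|f\|^2 .\tag{10}$$

Since $P_\tau1=1$, we have $1\in D(A)$. Hence there are functions $\chi_k\in C_c^\infty(\Omega)$ with

$$\|\chi_k-1\|\to0,\qquad\|A\chi_k\|\to0 .\tag{11}$$

As $\Omega$ is connected, $\ker H$ consists of the constants. Define

$$R(\tau)=(A_0P_\tau)^* .$$

**Lemma 9** (a form of the expansion in [13]). *Let $y$ be the iterated Itô integral, with respect to $U$, of a square-integrable kernel $k$ on $-t<s_1<\dots<s_d<0$. Put $s_0=-t$, $s_{d+1}=0$ and $\tau_j=s_{j+1}-s_j$. For $f,h\in L^2(\mu)$,*

$$E\big[h(x(-t))\,f(x(0))\,y\big]=\int k(s)\,\big\langle R(\tau_d)\cdots R(\tau_1)P_{\tau_0}^*h,\;f\big\rangle\,ds .$$

*Proof.* For $f\in C_c^\infty$ and $s>-t$, Itô's formula applied to $(P_{s-r}f)(x(r))$ gives

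$$f(x(s))=(P_{s+t}f)(x(-t))+\sum_{i=0}^m\int_{-t}^s(A_iP_{s-r}f)(x(r))\,dW^i(r).$$

By eq. (10), this extends to all $f\in L^2(\mu)$. Take $s=0$, multiply by $h(x(-t))\,y$ and use the Itô isometry. For $d\ge1$, only the term $i=0$ contributes. It removes the outer integral of $y$ and replaces $f(x(0))$ by $(A_0P_{\tau_d}f)(x(s_d))$. After $d$ such steps, the Markov property leaves $\langle h,P_{\tau_0}A_0P_{\tau_1}\cdots A_0P_{\tau_d}f\rangle$. ∎

Iterated integration identifies $\mathcal H_d$ isometrically with the square-integrable kernels [12]. Take $h=1$ and apply Parseval's identity, both in $k$ and in $f$. This gives

$$\bar C_d=\int_{(0,\infty)^d}\|R(\tau_d)\cdots R(\tau_1)1\|^2\,d\tau .\tag{12}$$

Restricting the integral to $\tau_1+\dots+\tau_d\le t$ gives $\bar C_d(t)$.

### S2. Proof of Theorems 2 and 4

Let $\mathcal G$ be the closure of the range of $A$ in $L^2(\mu;\mathbb R^{m+1})$, and let $\Gamma$ be the projection onto it. In the polar decomposition $A=JH^{1/2}$, the operator $J$ maps $(\ker H)^\perp$ isometrically onto $\mathcal G$. Write $e_0=(1,0,\dots,0)$, and put

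$$\tilde R(\tau)=(A_0e^{-\tau H/2})^*.$$

Under detailed balance, $\tilde R=R$.

**Lemma 10.** *For $g\in L^2(\mu)$ and $s\ge0$,*

$$\int_s^\infty\|\tilde R(\tau)g\|^2d\tau=\|e^{-sH/2}J^*(ge_0)\|^2 .\tag{13}$$

*In particular,*

$$\int_0^\infty\|\tilde R(\tau)g\|^2d\tau=\|\Gamma(ge_0)\|^2\le\int\theta g^2\,d\mu .\tag{14}$$

*Equality holds if and only if $g\,\sigma^{\mathsf T}a^{-1}\sigma_0\in\mathcal G$. For $n=1$ it always holds.*

*Proof.* We have $\tilde R(\tau)g=H^{1/2}e^{-\tau H/2}J^*(ge_0)$, and $J^*(ge_0)$ is orthogonal to $\ker H$. Eq. (13) follows from the spectral theorem and the identity $\int_s^\infty\lambda e^{-\lambda\tau}d\tau=e^{-\lambda s}$ for $\lambda>0$.

Let $\mathcal M$ be the space of square-integrable fields whose value at $x$ lies in the range of $\sigma(x)^{\mathsf T}$. Then $\mathcal G\subseteq\mathcal M$. The projection of $ge_0$ onto $\mathcal M$ is $g\,\sigma^{\mathsf T}a^{-1}\sigma_0$, with squared norm $\int\theta g^2d\mu$. This proves the inequality and the criterion for equality.

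For $n=1$ we show that $\mathcal G=\mathcal M$. By the Cauchy–Schwarz inequality,

$$\|\chi_k\|\le\sup|\chi_k|\le\int|\chi_k'|\,dx\le\|A\chi_k\|\Big(\int_\Omega\frac{dx}{a\mu}\Big)^{1/2},$$

so eq. (11) forces $\int dx/(a\mu)=\infty$.

Suppose that $h\sigma^{\mathsf T}\in\mathcal M$ is orthogonal to $\mathcal G$. Then $\int ha\mu f'\,dx=0$ for all $f\in C_c^\infty$, so $ha\mu$ is a constant $c$. The squared norm of $h\sigma^{\mathsf T}$ is $c^2\int dx/(a\mu)$. Since it is finite, $c=0$. ∎

*Proof of Theorem 2 and eq. (4).* In eq. (12) for degree $d+1$, integrate first over $\tau_{d+1}$, using eq. (14) with $g=R(\tau_d)\cdots R(\tau_1)1$. This gives $\bar C_{d+1}\le\theta_+\bar C_d$. For $n=1$, equality in eq. (14) also gives $\bar C_{d+1}\ge\theta_-\bar C_d$. Induction from $\bar C_0=1$ proves Theorem 2. ∎

*Proof of the rest of Theorem 4.* Choose linear coordinates in which $a$ is the identity and $\sigma_0=(\sqrt\theta,0,\dots,0)^{\mathsf T}$. Then $\xi=\sqrt\theta\,x_1$ and $b=\frac12\nabla\log\mu$.

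By eq. (11), every smooth $f$ with $f$ and $\nabla f$ bounded belongs to $D(A)$, because $\chi_kf\to f$ in the graph norm. Apply this to $f=r\tanh(\xi/r)$ and let $r\to\infty$. We obtain $\sigma^{\mathsf T}\sigma_0\in\mathcal G$, and Lemma 10 with $g=1$ gives $\bar C_1=\theta$.

If $b_1$ depends only on $x_1$, then $x_1$ is itself a one-variable system with signal fraction $\theta$. Theorem 2 gives $\bar C_d\ge\theta^d$, and eq. (4) gives equality.

Conversely, suppose that $\bar C_2=\theta^2$, and put $g_\tau=R(\tau)1$. Equality must hold in eq. (14) for almost every $\tau$. For those $\tau$, the field $(g_\tau,0,\dots,0)$ is an $L^2(\mu)$ limit of gradients. Its curl therefore vanishes, so $\partial_jg_\tau=0$ as a distribution for $j\ge2$.

For $f\in C_c^\infty$, as $\tau\to0$,

$$\langle g_\tau,f\rangle=\langle1,A_0P_\tau f\rangle\longrightarrow\sqrt\theta\int\partial_1f\,d\mu=-2\sqrt\theta\,\langle b_1,f\rangle .$$

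Since $\mu$ is smooth and positive, $g_\tau\to-2\sqrt\theta\,b_1$ as a distribution. Hence $b_1$ depends only on $x_1$. In every other case $\bar C_2<\theta^2$, and eq. (4) gives $\bar C_d<\theta^d$ for all $d\ge2$. ∎

### S3. Proof of Theorem 5

Fix $g$, and put $G=\Gamma(ge_0)$ and $\gamma=\|G\|$. We complexify, with inner products antilinear in the first argument. For $z=\epsilon+i\omega$ with $\epsilon>0$, the Lax–Milgram theorem gives a unique $\phi\in D(A)$ such that

$$z\langle f,\phi\rangle+\tfrac12\langle Af,A\phi\rangle+\langle f,V\phi\rangle=\langle Af,G\rangle\qquad\text{for all }f\in D(A).$$

Taking $f=(\bar z-\mathcal L)^{-1}h$ shows that $\phi=\int_0^\infty e^{-z\tau}R(\tau)g\,d\tau$. The solution $\tilde\phi$ of the equation without $V$ is likewise the Laplace transform of $\tilde R(\tau)g$.

Taking $f=\phi$ and real parts gives $\frac12\|A\phi\|^2\le\operatorname{Re}\langle A\phi,G\rangle$, that is, $\|A\phi-G\|\le\gamma$. The same holds for $\tilde\phi$. Hence

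$$\|A\phi\|\le2\gamma,\qquad\|A(\phi-\tilde\phi)\|\le2\gamma .$$

Taking $f=1$ shows that both solutions have mean zero, so eq. (5) gives $\|\phi-\tilde\phi\|^2\le2t_r\gamma^2$.

Subtracting the two equations gives $\phi-\tilde\phi=-(z+H/2)^{-1}V\phi$, and therefore also $\|\phi-\tilde\phi\|^2\le2\Sigma\gamma^2/\omega^2$. By Plancherel's theorem, letting $\epsilon\to0$,

$$\int_0^\infty\|R(\tau)g-\tilde R(\tau)g\|^2d\tau\le\frac{\gamma^2}{2\pi}\int_{\mathbb R}\min\Big(2t_r,\frac{2\Sigma}{\omega^2}\Big)d\omega=\frac4\pi\sqrt{\Sigma t_r}\,\gamma^2\le\sqrt{2\Sigma t_r}\,\gamma^2 .$$

The triangle inequality and eq. (14) now give

$$\int_0^\infty\|R(\tau)g\|^2d\tau\le\theta_+\big[1+(2\Sigma t_r)^{1/4}\big]^2\|g\|^2 .$$

Insert this in eq. (12). ∎

### S4. Proof of Corollary 3

In this section and the next, $n=1$ and $m=0$. The coordinate $\xi=\int dx/\sigma_0$ reduces the equation to $dx=b(x)\,dt+dU$ on an interval, so that $Af=f'$.

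For each signal path, this is an ordinary differential equation for $x-U$. Almost surely, the solutions from all rational starting points stay in $\Omega$, and hence so do all others, by order preservation. The map $\varphi_t$ is smooth and increasing, with derivative

$$\varphi_t'=\exp\int_{-t}^0b'(x(s))\,ds .\tag{15}$$

We first check that $x(0)$ is a function of the signal. Let $\eta=x(-t)$, and let $\eta'$ have law $\mu$ and be independent of everything else. By monotonicity,

$$E|F(\varphi_t(\eta))-F(\varphi_t(\eta'))|=E|P_tF(\eta)-P_tF(\eta')|\le2\|P_tF-\tfrac12\|\longrightarrow0,$$

where the limit follows from the spectral theorem. Averaging over $\eta'$ shows that $F(x(0))$ is an $L^1$ limit of functions of the signal. Since $F$ is injective, the claim follows.

Parseval's identity now gives $\sum_dC_d[f]=N$, and Theorem 2 gives $C_d[f]\le1$. These imply both bounds. Equality in the bound on $NL$ holds exactly when $C_d[f]=0$ for all $d>N$.

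Let $\mathcal V_d$ be the space of $f\in L^2(\mu)$ for which $f(x(0))$ has no component above degree $d$. Then $\mathcal V_0$ consists of the constants. The kernels in Lemma 9 are continuous in the $\tau_j$, so $AP_\tau\mathcal V_d\subseteq\mathcal V_{d-1}$ for every $\tau>0$ and $d\geq1$.

Suppose that some $\mathcal V_d$ contains a non-constant $f$, and take $d$ minimal. Then $AP_\tau f$ is constant, so

$$P_\tau f=\alpha(\tau)x+\beta(\tau).$$

Here $\alpha(\tau)\ne0$, because $P_\tau$ is injective and fixes the constants. The backward equation reads $\alpha'x+\beta'=\alpha b$, so $b$ is affine. Since solutions stay in $\Omega$ and a stationary law exists, $\Omega=\mathbb R$ and the slope of $b$ is negative.

For this linear system, the $d$-th Hermite polynomial of the standardized state lies in $\mathcal H_d$. Thus $\mathcal V_N$ consists of the polynomials of degree at most $N$, which proves the equality statement in both directions. ∎

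### S5. Proof of Theorem 8

By Lemma 10, $J^*$ is now an isometry of $L^2(\mu)$ onto $(\ker H)^\perp$. Fix $t$. For $g\in L^2(\mu)$, put $c_0(g)=\|g\|^2$ and

$$c_d(g)=\int_{\tau_1+\dots+\tau_d\le t}\|R(\tau_d)\cdots R(\tau_1)g\|^2d\tau ,$$

so that $\bar C_d(t)=c_d(1)$. Eq. (13) gives

$$c_d(g)-c_{d+1}(g)=\int_{\tau_1+\dots+\tau_d\le t}\big\|P_{t-\tau_1-\dots-\tau_d}J^*R(\tau_d)\cdots R(\tau_1)g\big\|^2d\tau .\tag{16}$$

All the operators on the right are injective, so the sequence $c_d(1)$ decreases strictly.

Let $q(g)=\|g\|^2-\lim_dc_d(g)$, which is the sum of eq. (16) over $d\ge0$. We show that

$$q(g)=E\int_{\varphi_t(\Omega)}g^2\,d\mu .\tag{17}$$

The case $g=1$ is the theorem. Both sides are non-negative quadratic forms bounded by $\|g\|^2$, so it suffices to take $g\in C_c^\infty$.

Define a random function $Z$, equal to zero outside $\varphi_t(\Omega)$, by

$$Z(\varphi_t(x))=\frac{g(x)\,\mu(x)}{\mu(\varphi_t(x))}.$$

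We compute $E\|Z\|^2$ in two ways.

*First computation.* A change of variable and eq. (15) give

$$E\|Z\|^2=E\Big[g(x(-t))^2\,\frac{\mu(x(-t))}{\mu(x(0))}\,e^{\int_{-t}^0b'(x(s))ds}\Big].$$

By detailed balance, the law of the stationary path is invariant under time reversal. Reversal exchanges $x(-t)$ and $x(0)$ and leaves the exponential unchanged. Hence

$$E\|Z\|^2=E\int_\Omega g(\varphi_t(x))^2\,\mu(\varphi_t(x))\,\varphi_t'(x)\,dx ,$$

which is the right side of eq. (17).

*Second computation.* We have $A^*g=-(g\mu)'/\mu$. For $f\in C_c^\infty$, a change of variable and an integration by parts give

$$\langle Z,f'\rangle=\int(A^*g)(x)\,f(\varphi_t(x))\,d\mu(x).$$

This is the conditional expectation of $(A^*g)(x(-t))\,f(x(0))$ given the signal during $[-t,0]$. Apply Lemma 9 with $h=A^*g$, noting that $P_{\tau_0}A^*g=R(\tau_0)g$. The kernel of degree $d$ of $\langle Z,f'\rangle$ is

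$$\langle R(\tau_d)\cdots R(\tau_0)g,\,f\rangle=\big\langle JP_{\tau_d}J^*R(\tau_{d-1})\cdots R(\tau_0)g,\;f'\big\rangle,$$

where $\tau_0+\dots+\tau_d=t$ and we have used $f'=JH^{1/2}f$.

Since $\mathcal G=L^2(\mu)$, there is an orthonormal basis of $L^2(\mu)$ consisting of derivatives $f'$ of test functions. Sum the squared norms of the kernels over this basis. The contribution of degree $d$ is the right side of eq. (16), after relabeling the $\tau_j$. Hence $E\|Z\|^2=q(g)$, which proves eq. (17). ∎

### S6. Proof of Theorem 6

Define an operator from $L^2(\mu)$ to square-integrable functions of independent $x,u,w$ by

$$(Bf)(x,u,w)=f(T(x,u,w))-Pf(x).$$

Stationarity gives $B^*B=1-P^*P$, so $B=J(1-P^*P)^{1/2}$ for a partial isometry $J$.

Put $g(x)=E[y\mid x(0)=x]$ and $G=g(x)\mathcal P_j(u)$. Then $\|G\|^2=\bar C[y]$. By the Markov property and $E\,\mathcal P_j(u)=0$,

$$E[y_{j,k}\,f(x(0))]=\langle G,BP^kf\rangle .$$

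Since $P$ is normal, the spectral theorem gives

$$\sum_{k\ge0}\bar C[y_{j,k}]=\sum_{k\ge0}\big\langle J^*G,(1-P^*P)(P^*P)^kJ^*G\big\rangle=\|J^*G\|^2\le\bar C[y].$$

Equality holds if $G$ lies in the closure of the range of $B$.

Every non-constant basis function is uniquely of the form $y_{j,k}$, as one sees by removing its most recent factor. Hence $\bar C_d\le\sum_{j=1}^d\bar C_{d-j}$, and $\bar C_d\le2^{d-1}$. For two-valued inputs only $j=1$ occurs, so $\bar C_d\le\bar C_{d-1}$.

The rectified integrator is a positive recurrent birth and death chain on $\{0,1,\dots\}$, and so obeys detailed balance. Its $Bf$ is a fixed non-zero multiple of

$$\big[f(x+1)-f(\max\{x-1,0\})\big]\,\mathcal P_1(u).$$

If $f$ is the indicator of $\{r+1,r+3,\dots\}$, the bracket is the indicator of $\{r\}$. The closure of the range of $B$ therefore contains every $g(x)\mathcal P_1(u)$, and $\bar C_d=\bar C_{d-1}$ for all $d\ge1$. ∎

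### S7. Proof of Proposition 7

Put $\xi=x/\sqrt\iota$. Apply $\operatorname{artanh}$ to eq. (6), square and take stationary expectations. Since $\operatorname{artanh}^2x\ge x^2+\frac23x^4$,

$$\tfrac23E\xi^4\le1+(2\kappa+\kappa^2\iota)\,E\xi^2 .$$

The stationary laws of $\xi$ are therefore tight as $\iota\to0$.

Uniformly for bounded $\xi$, one step changes $\xi$ by

$$\sqrt\iota\,u+\iota(\kappa\xi-\xi^3/3)+O(\iota^{3/2}).$$

Give each step the duration $\iota$, and let $U^\iota$ be the walk with increments $\sqrt\iota\,u$. We use the diffusion approximation theorem [20, Ch. 7, Cor. 4.2]. It gives weak convergence of Markov chains when their initial laws converge, their local drifts and covariances converge locally uniformly, their jumps vanish, and the limiting martingale problem is well posed.

It applies to $(\xi,U^\iota)$ along any subsequence on which the stationary laws converge, with limit eq. (7). The limiting law is stationary for eq. (7) and hence equals its unique stationary law $\mu$. Thus the state at time $0$, jointly with the walk on any bounded window, converges in distribution to its counterpart for eq. (7).

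Products of increments of $U$ over $d$ disjoint bounded intervals span a dense subspace of $\mathcal H_d$ [12]. The same products for $U^\iota$ are linear combinations of products of $d$ distinct inputs, and so have Legendre degree $d$. Their moments of every order are bounded as $\iota\to0$.

Take any finite, linearly independent family of such products. Its covariance matrix, that of the observations, and the cross-covariances all converge. The capacity summed over its span therefore converges too. Writing $C_d^\iota$ for the degree-$d$ capacity of the neuron and enlarging the family, we obtain

$$\liminf_{\iota\to0}C_d^\iota\ge C_d[f]\qquad\text{for every }d\ge1 .$$

Bessel's inequality and Corollary 3 give $\sum_dC_d^\iota\le N=\sum_dC_d[f]$. By Fatou's lemma,

$$\limsup_{\iota\to0}C_d^\iota\le N-\sum_{d'\ne d}C_{d'}[f]=C_d[f].$$

This proves the convergence. The remaining assertions follow from Theorem 2. ∎
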